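\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{{\bar\jmath}}

\begin{document}

\title[The sharp fractional Young inequality]{The sharp fractional Young inequality for exponents slightly below 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov, Madiman and Wang conjectured a bound, with a Gaussian constant, for the $L^r$ norm of a convolution of densities in terms of the $L^{p_s}$ norms of partial convolutions indexed by a hypergraph. They proved it for $p_s\le 2\le r$. Here it is proved, with exactly the conjectured constant, for all $r>r_0$ when the $p_s$ lie in a compact subinterval of $(1,2)$. The threshold $r_0<2$ is not explicit, and depends on that subinterval, the weighted hypergraph and the dimension. The cases of equality and a stability estimate are obtained in the same range. For all $1<p_s<r\le2$, the inequality is proved with a non-sharp constant that decays exponentially with the dimension.
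\end{abstract}

\maketitle

\section{Introduction}

Write $\|f\|_p$ for the norm of $L^p(\R^n)$, let $p'$ be the exponent conjugate to $p\in(1,\infty)$, and put $C_p^2=p^{1/p}/(p')^{1/p'}$. Young's convolution inequality, in the sharp form found by Beckner \cite{Bec} and by Brascamp and Lieb \cite{BL}, reads
\begin{equation}\label{young}
\|f\star g\|_r\le (C_pC_q/C_r)^n\|f\|_p\|g\|_q,\qquad \frac1{p'}+\frac1{q'}=\frac1{r'} .
\end{equation}
Its limit as $r\to1$ is the entropy power inequality. Artstein, Ball, Barthe and Naor \cite{ABBN}, and then Madiman and Barron \cite{MB}, extended the latter to sums over overlapping sets of indices. This led Bobkov, Madiman and Wang \cite{BMW} to propose a corresponding extension of \eqref{young}.

Let $\G$ be a collection of nonempty subsets of $[M]=\{1,\dots,M\}$. Let $\beta=(\beta_s)_{s\in\G}$ be a \emph{fractional partition}: the $\beta_s$ are positive, and $\sum_{s\ni j}\beta_s=1$ for every $j$. For instance, $\beta_s=1/d$ on a $d$-regular hypergraph. Given probability densities $f_1,\dots,f_M$ on $\R^n$, set $F_s=\star_{j\in s}f_j$ and $F=F_{[M]}$.

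\begin{conj}[\cite{BMW}]\label{conj}
If $r$ and the $p_s$ lie in $(1,\infty)$ and satisfy
\begin{equation}\label{scaling}
\sum_{s\in\G}\frac{\beta_s}{p_s'}=\frac1{r'},
\end{equation}
then
\begin{equation}\label{main}
\|F\|_r\le C_r^{-n}\prod_{s\in\G}\big(C_{p_s}^n\|F_s\|_{p_s}\big)^{\beta_s}.
\end{equation}
\end{conj}

A reversed inequality for exponents in $(0,1)$ was also conjectured in \cite{BMW}, and later work has centred on its consequence for Minkowski sums. Fradelizi, Madiman, Marsiglietti and Zvavitch \cite{FMMZ} disproved that consequence in dimensions $n\ge12$, and Barthe and Madiman \cite{BM} proved it on the line.

Conjecture~\ref{conj} itself was proved in \cite{BMW} for $p_s\le2\le r$, by applying H\"older's inequality to the Fourier transforms. The first step there is to bound $\|F\|_r$ by $\|\wh F\|_{r'}$, and for $r<2$ the Hausdorff--Young inequality points the other way. The obstruction is real: for complex-valued functions, \eqref{main} can fail by an unbounded factor at every $r<2$ (see Section~\ref{sec:remarks}). We know of no published case of Conjecture~\ref{conj} with $r<2$, apart from those that follow from \eqref{young}.

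We show that the conjecture remains true for some distance below $r=2$. For every $n$, $\beta$ and $\eta\in(0,\frac12)$ there is an $r_0<2$ such that \eqref{main} holds for all densities whenever $r>r_0$ and all $p_s\in[1+\eta,2-\eta]$. The reason is that, for nonnegative functions, what is lost in the first step of the Fourier argument is outweighed by what is gained in the others. We follow the scheme of Bianchi and Egnell \cite{BE}, in which a compactness argument is followed by a second order expansion. We rely on Christ's stability theorem for the Hausdorff--Young inequality \cite{Chr}, which was used in \cite{Chr,BC} to sharpen convolution and Brascamp--Lieb inequalities within the Fourier range.

In Section~\ref{sec:main}, the main result, Theorem~\ref{thm:main}, is stated and reduced to two propositions.

In Section~\ref{sec:entropy}, positivity is exploited through entropy inequalities. These also give a non-sharp form of \eqref{main} for all $1<p_s<r\le2$.

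The two propositions are proved in Sections~\ref{sec:bounded} and~\ref{sec:small}, and Section~\ref{sec:remarks} discusses examples and what remains unproved.

\section{Below the Hausdorff--Young range}\label{sec:main}

We always assume \eqref{scaling}, and write
\[
u=\frac1{r'},\qquad u_s=\frac1{p_s'},\qquad \theta_s=\frac{u_s}u,\qquad \theta=\max_s\theta_s,\qquad \sigma=\sum_s\beta_s .
\]
Thus $\sum_s\beta_s\theta_s=1$. If all $p_s<r$, then $\theta<1$ and $\sigma>1$, so that \emph{every index $j$ is omitted by some $s\in\G$}. An empty convolution is the unit mass at $0$, and $\wh f(\xi)=\int e^{-2\pi i\langle x,\xi\rangle}f(x)\,dx$.

\begin{definition}
The \emph{Hausdorff--Young deficit} of $f$ is
$\delta_p(f)=\log\big(C_p^n\|f\|_p/\|\wh f\|_{p'}\big)$. For densities with $F_s\in L^{p_s}$ for all $s\in\G$, put
\[
\Delta=\log\frac{\prod_s(C_{p_s}^n\|F_s\|_{p_s})^{\beta_s}}{C_r^n\|F\|_r},\qquad
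\wh\Delta=\log\frac{\prod_s(C_{p_s}^n\|F_s\|_{p_s})^{\beta_s}}{\|\wh F\|_{r'}},
\]
and let $T=\sum_s\beta_s\log\|F_s\|_{p_s}-\log\|F\|_r$.
\end{definition}

These quantities are unchanged if the $f_j$ are translated, multiplied by positive constants, or composed with a common invertible linear map. Conjecture~\ref{conj} says that $\Delta\ge0$. By \cite{Bec}, $\delta_p\ge0$ for $p\le2$ and $\delta_p\le0$ for $p\ge2$, with equality for Gaussians. We have
\begin{equation}\label{split}
\Delta=\wh\Delta-\delta_r(F),\qquad
\wh\Delta=\sum_s\beta_s\delta_{p_s}(F_s)-u\log\int\prod_s\nu_s^{\beta_s\theta_s},
\end{equation}
where $\nu_s$ is the probability density proportional to $|\wh F_s|^{p_s'}$. When all $p_s\le2$, every term of $\wh\Delta$ is nonnegative. This is the argument of \cite{BMW}.

We use the following result of Christ \cite[Theorem~1.1]{Chr}; the uniformity in $p$ is stated in \cite[Section~3]{Chr}.

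\begin{thm}[Christ]\label{thm:christ}
For $p$ in a compact subset of $(1,2)$ and $0\ne f\in L^p(\R^n)$,
\[
\delta_p(f)\ge c\,\inf_G\|f-G\|_p^2/\|f\|_p^2 ,
\]
where $c>0$ depends only on $n$ and the compact set. The infimum is over the functions $G(x)=be^{-\langle Ax,x\rangle+v\cdot x}$ with $A$ real and positive definite, $b\in\mathbb C$ and $v\in\mathbb C^n$.
\end{thm}

\begin{definition}
A measurable function is \emph{tame} if it lies between two functions of the form $be^{-a|x|^2}$ with $a,b>0$.
\end{definition}

Tameness serves only to make entropies finite, and no estimate depends on the numbers $a,b$. In the next two propositions $n,\beta,\eta$ are fixed. They concern a sequence of exponents and of tame densities with $p_s\in[1+\eta,2-\eta]$, $r<2$ and $r\to2$. The index of the sequence is suppressed.

\begin{prop}\label{prop:bounded}
If $T$ stays bounded above, then $\delta_r(F)\to0$.
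\end{prop}

\begin{prop}\label{prop:small}
If $\wh\Delta\le\eps^2$ for a sequence of positive numbers $\eps\to0$, then $\delta_r(F)=o(\eps^2)$.
\end{prop}

\begin{thm}\label{thm:main}
Fix $n$, a fractional partition $\beta$, and $\eta\in(0,\frac12)$. There is $r_0=r_0(n,\beta,\eta)<2$ with the following property. If $r\in(r_0,\infty)$ and $p_s\in[1+\eta,2-\eta]$ satisfy \eqref{scaling}, then \eqref{main} holds for all probability densities $f_j$ on $\R^n$. Moreover, when its right side is finite,
\begin{equation}\label{stab}
\Delta\ge\tfrac12\min\{\wh\Delta,1\},
\end{equation}
and equality holds in \eqref{main} if and only if every $f_j$ is Gaussian and the matrix $p_s'\sum_{j\in s}\operatorname{Cov}(f_j)$ does not depend on $s\in\G$.
\end{thm}

\begin{proof}
For $r\ge2$, \eqref{stab} follows from \eqref{split}. Suppose that it fails along a sequence with $2-\eta<r<2$ and $r\to2$. By Theorem~\ref{thm:all} below, $F\in L^r$. Replace $f_j$ by $\min\{f_j,k\}\one_{\{|x|\le k\}}$ with $k$ large, convolve with a narrow Gaussian, and normalize. This changes $F$ in $L^r$, and each $F_s$ in $L^{p_s}$, as little as we please. So we may assume that the $f_j$ are tame.

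Now $T=\Delta+O(1)$ is bounded above, so $\delta_r(F)\to0$ by Proposition~\ref{prop:bounded}. The failure of \eqref{stab} gives $0\le\wh\Delta<2\delta_r(F)$. Proposition~\ref{prop:small} with $\eps^2=2\delta_r(F)$ then yields a contradiction.

If $\Delta=0$, then $\wh\Delta=0$. So each $F_s$ is Gaussian by Theorem~\ref{thm:christ}, and each $f_j$ is Gaussian by Cram\'er's decomposition theorem. Also the $\nu_s$ coincide, which is the condition on the covariances. The converse is immediate from \eqref{split}.
\end{proof}

\section{Entropy inequalities}\label{sec:entropy}

In this section $1<p_s<r\le2$ and $w=r-1$, so that $u\le\frac12$ and $(1-u)w=u$. The densities $f_j$ are tame unless stated otherwise. We write $h$, $I$ and $D(\cdot\|\cdot)$ for differential entropy, mutual information and relative entropy.

Let $\chi$ be a function on $\R^n$ lying between two positive constants, and let $g$ be the multiple of $\chi F^w$ with $\int gF=1$. Let $X=(X_1,\dots,X_M)$ have the law $Q$ with density
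\[
g(x_1+\dots+x_M)\prod_jf_j(x_j).
\]
For $t\subset[M]$ put $X_t=(X_j)_{j\in t}$, $S_t=\sum_{j\in t}X_j$ and $g_t(x)=\int g(x+z)F_{t^c}(z)\,dz$. The law $Q_t$ of $X_t$ has density $g_t(\sum_{j\in t}x_j)\prod_{j\in t}f_j(x_j)$, and $S_t$ has density $g_tF_t$. Let $S=S_{[M]}$, $H=h(S)$ and $\bj=[M]\setminus\{j\}$.

The main case is $\chi=1$, where we write $Q^0$ for $Q$. Other weights are needed only in Lemma~\ref{lem:peaks}, and they enter through the nonnegative numbers
\[
\rho_0=D(Q\|Q^0),\qquad \rho_j=\rho_0-D(Q_\bj\|Q^0_\bj),\qquad \rho=\rho_1+\dots+\rho_M .
\]
All random vectors below arise from $X$ by surjective linear maps and conditionally independent gluing. They therefore have finite second moments and finite entropies.

For $Y=(Y_j)_{j\in t}$ define
\[
D(Y|Z)=-h(Y|Z)-\sum_{j\in t}\E\log f_j(Y_j),
\]
the conditional relative entropy of $Y$ with respect to $\prod_{j\in t}f_j$. Its unconditional value at $X_t$ is $D_t=\E\log g_t(S_t)$. For a random vector $U$ in $\R^n$ and $p>1$,
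\begin{equation}\label{id}
D(U\|F_t)+\frac{h(U)}{p'}+\log\|F_t\|_p=\frac1p\,D\Big(U\,\Big\|\,\frac{F_t^p}{\int F_t^p}\Big)\ge0 .
\end{equation}
By data processing it follows that
\begin{equation}\label{test}
-\log\|F_t\|_p\le D(Y|Z)+\frac1{p'}\,h\Big(\sum_{j\in t}Y_j\,\Big|\,Z\Big).
\end{equation}
Taking $U=S$ and $p=r$ in \eqref{id} gives
\begin{equation}\label{top}
D_{[M]}+uH+\log\|F\|_r=\rho_0/r .
\end{equation}
Finally, let
\[
\kappa_j=(1-u)D(X_j|S-X_j)+uD(X_j|S),\qquad \kappa_t=\sum_{j\in t}\kappa_j,\qquad y_t=\kappa_t-D_t ,
\]
and $y=y_{[M]}$.

The first lemma is in the spirit of Pl\"unnecke's inequality and its proof by Petridis \cite{Pet}: the cost of adding several summands to $S$ is at most the sum of their separate costs.

\begin{lem}\label{lem:chain}
For each $s\in\G$ there are random vectors $Y=(Y_j)_{j\in s}$ and $Z$, with $Z$ distributed as $S$, such that $U=\sum_{j\in s}Y_j$ satisfies
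\[
D(Y|Z)+u\,[h(Z+U)-H]\le\kappa_s .
\]
\end{lem}

\begin{proof}
Say $s=[m]$. Take a Markov chain $Z_0,W_1,Z_1,\dots,W_m,Z_m$ in which $(W_j,Z_{j-1})$ and $(W_j,Z_j)$ both have the law of $(S-X_j,S)$. Put $Y_j=Z_j-W_j$ and $Y_j'=Z_{j-1}-W_j$, so that
\[
V:=Z_0+\sum_jY_j=Z_m+\sum_jY_j' .
\]
Let $A=\sum_{j\in s}D(X_j|S-X_j)$, $B=\sum_{j\in s}D(X_j|S)$, $a=D(Y|Z_0)$ and $a'=D(Y'|Z_m)$. Conditioning $Y_j$ on the whole chain up to $W_j$ shows that $a\le A$. Reading the chain backwards gives $a'\le A$. By the Markov property $D(Y,Y'|Z_0)=A+B$, where both $Y_j$ and $Y_j'$ are compared with $f_j$.

Put $\Lambda=h(V)-H$. Since shears preserve entropy,
\[
D(Y|V)=a+\Lambda,\qquad D(Y'|V)=a'+\Lambda,\qquad D(Y,Y'|V)=A+B+\Lambda .
\]
Subadditivity of entropy gives $\Lambda\le A+B-a-a'$. As $u\le\frac12$,
\[
\tfrac12(a+a')+u\Lambda\le(\tfrac12-u)(a+a')+u(A+B)\le(1-u)A+uB=\kappa_s .
\]
Hence one of $(Y,Z_0)$ and $(Y',Z_m)$ has the required property.
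\end{proof}

Part (b) of the next lemma adapts the submodularity inequality of Kaimanovich and Vershik \cite{KV} to the dependent vectors $X_j$.

\begin{lem}\label{lem:kv}
For each $s\in\G$,
\[
\text{\rm(a)}\quad y_s\ge-\rho_0/r,\qquad\qquad
\text{\rm(b)}\quad u\,[h(S_s)-H]\le y_s-y+\rho .
\]
\end{lem}

\begin{proof}
(a) Realize the pair of Lemma~\ref{lem:chain} with $Z=S$ and with $Y$ conditionally independent of $X$ given $S$. Apply \eqref{test} to $(Y,X_{s^c})$ given $X_s$. This yields
\[
-\log\|F\|_r\le D_{[M]}-D_s+D(Y|S)+u\,h(S+U)\le D_{[M]}+uH+y_s ,
\]
and (a) follows from \eqref{top}.

(b) Let $\Psi_t=D_t+uh(S_t)=(1-u)D_t-u\E\log F_t(S_t)$. Fix $j$, and for nonempty $t\subset\bj$ put
\[
\phi_t(x)=\Big(\int F_{t\cup j}(x+z)^wf_j(z)\,dz\Big)^{1/w},\qquad
\ell_t=\E\log\frac{\phi_t}{F_t}(S_t).
\]
Given $X_t$, the vector $X_j$ has density $f_j(z)g_{t\cup j}(S_t+z)/g_t(S_t)$. Its mean relative entropy with respect to the density $f_j(z)F_{t\cup j}(S_t+z)^w/\phi_t(S_t)^w$ equals
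\[
(\Psi_{t\cup j}-\Psi_t+u\ell_t)/(1-u).
\]
This number is therefore nonnegative, and for $t=\bj$ it is $\rho_j$. Moreover
$D_{[M]}-D_\bj=D(X_j|S_\bj)$ and $H-h(S_\bj)=D(X_j|S)-D(X_j|S_\bj)$. So $\Psi_{[M]}-\Psi_\bj=\kappa_j$, and $-u\ell_\bj\ge\kappa_j-\rho_j$.

Since $w\le1$, the reverse Minkowski inequality gives $\phi_\bj\ge\phi_t\star F_{\bj\setminus t}$. In other words,
\[
\frac{\phi_\bj}{F_\bj}(S_\bj)\ge\E\Big[\frac{\phi_t}{F_t}(S_t)\,\Big|\,S_\bj\Big],
\]
whence $\ell_\bj\ge\ell_t$ by Jensen's inequality. Thus $\Psi_{t\cup j}-\Psi_t\ge-u\ell_t\ge\kappa_j-\rho_j$. Adding the elements of $s^c$ to $s$ one at a time gives $\Psi_{[M]}-\Psi_s\ge\kappa_{s^c}-\rho$, which is (b).
\end{proof}

Let $\pi_s$ be the probability density proportional to $F_s^{p_s}$.

\begin{prop}\label{prop:key}
We have
\begin{equation}\label{key}
\sum_s\frac{\beta_s}{p_s}D(S_s\|\pi_s)+\sum_s\beta_s(1-\theta_s)y_s\le T+\frac{\rho_0}r+\rho ,
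\end{equation}
and consequently
\begin{equation}\label{key2}
\sum_s\frac{\beta_s}{p_s}D(S_s\|\pi_s)\le T+\frac{\sigma\rho_0}r+\rho .
\end{equation}
\end{prop}

\begin{proof}
Put $x_s=\kappa_s+u_sH+\log\|F_s\|_{p_s}$. By \eqref{top},
\begin{equation}\label{sumx}
\sum_s\beta_sx_s=T+y+\rho_0/r .
\end{equation}
By \eqref{id} and Lemma~\ref{lem:kv}(b),
\begin{equation}\label{xs}
\frac1{p_s}D(S_s\|\pi_s)=x_s-y_s+u_s[h(S_s)-H]\le x_s-(1-\theta_s)y_s+\theta_s(\rho-y).
\end{equation}
Summing with the weights $\beta_s$ gives \eqref{key}. Lemma~\ref{lem:kv}(a) then gives \eqref{key2}.
\end{proof}

For the rest of this section $\chi=1$, so that $\rho_0=\rho=0$ and $y_s\ge0$. The fractional form of Shearer's inequality \cite{MT}, $h(X)\le\sum_s\beta_sh(X_s)$, says that $y\le\sum_s\beta_sy_s$. Hence \eqref{key} and \eqref{sumx} give
\begin{equation}\label{xupper}
\sum_s\beta_sx_s\le\frac{2-\theta}{1-\theta}\,T .
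\end{equation}
In the other direction, take $Y,Z,U$ from Lemma~\ref{lem:chain} and put $V=Z+U$. Data processing gives $D(Y|Z)\ge D(U\|F_s)+I(U;Z)$. So by \eqref{id},
\begin{equation}\label{xlower}
\begin{split}
x_s&\ge I(U;Z)+uh(V)-(u-u_s)h(Z)-u_sh(U)\\
&=(1-u)I(U;Z)+(u-u_s)I(U;V)+u_sI(Z;V)\ge0 .
\end{split}
\end{equation}

\begin{thm}\label{thm:all}
Let $1<p_s<r\le2$ satisfy \eqref{scaling}. Define $q_s$ by $1/q_s'=1/r'-1/p_s'$, and let $\alpha=(1-\theta)/(2-\theta)$. Then for all nonnegative $f_j\in L^1(\R^n)$,
\[
\|F\|_r\le\prod_{s\in\G}\bigg[\Big(\frac{C_{p_s}C_{q_s}}{C_r}\Big)^{\alpha n}\|F_s\|_{p_s}\bigg]^{\beta_s}.
\]
Each ratio $C_{p_s}C_{q_s}/C_r$ is less than $1$.
\end{thm}

\begin{proof}
By homogeneity, monotone convergence and mollification, we may assume that the $f_j$ are tame densities. The right side of the first line of \eqref{xlower} is
\[
\frac{h(U)}{p_s}+\frac{h(Z)}{q_s}+\frac{h(V)}{r'}-h(U,Z).
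\]
This is at least $-n\log(C_{p_s}C_{q_s}/C_r)$, by the entropic form of \eqref{young} (see \cite{CC}). Indeed, if $\mu_U,\mu_Z,\mu_V$ are the three densities, one applies Jensen's inequality to $\log\iint\mu_U(x)^{1/p_s}\mu_Z(z)^{1/q_s}\mu_V(x+z)^{1/r'}dx\,dz$. Now use \eqref{xupper}.
\end{proof}

We next show that $T$ controls the dependence among the $X_j$. The proof uses the entropic sumset calculus, including the device behind the entropic Balog--Szemer\'edi--Gowers lemma; see Tao \cite{Tao} and Kontoyiannis and Madiman \cite{KM}.

\begin{lem}\label{lem:dep}
Under $Q^0$ we have $I(X_j;X_\bj)=O(T)$ for every $j$. The implied constant depends only on $\beta$ and on a positive lower bound for the numbers $u_s$ and $u-u_s$.
\end{lem}

\begin{proof}
Write $\iota_j=I(X_j;X_\bj)=I(X_j;S-X_j)$, and fix $s\in\G$. By \eqref{xupper}, the three mutual informations in \eqref{xlower} are $O(T)$. Taking their differences shows that $h(U)$ and $h(V)$ are $H+O(T)$. Realize $U$ with $Z=S$, conditionally independent of $X$ given $S$. Then $I(X;U)=O(T)$. Given $U$, let $S'$ be a copy of $S$ independent of $X$.

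We use the inequality $h(A)+h(A,B,C)\le h(A,B)+h(A,C)$ twice. For $(A,B,C)=(S'-S,S,S+U)$ it gives
\[
h(S'-S)\le2H+2h(V)-h(U)-2h(S|U)\le H+O(T).
\]
For $(A,B,C)=(S'-X_j,S-X_j,X_j)$, conditionally on $U$, it gives
\[
h(S'-X_j|U)\le h(S'-S)+I(X_j;S-X_j|U)\le H+\iota_j+O(T).
\]
Now let $S'$ and $\tilde X_j$, $j\in s$, be conditionally independent given $U$, with $(\tilde X_j,U)$ distributed as $(X_j,U)$. The Kaimanovich--Vershik inequality for independent summands \cite{KV,KM} yields
\begin{align*}
h\Big(\sum_{j\in s}\tilde X_j\Big|U\Big)\le h\Big(S'-\sum_{j\in s}\tilde X_j\Big|U\Big)
&\le h(S'|U)+\sum_{j\in s}\big[h(S'-\tilde X_j|U)-h(S'|U)\big]\\
&\le H+\sum_{j\in s}\iota_j+O(T).
\end{align*}
Also $D(\tilde X|U)\le\sum_{j\in s}D_{\{j\}}+O(T)$. Thus \eqref{test} gives
\[
\kappa_s+u_sH-x_s=-\log\|F_s\|_{p_s}\le u_sH+\sum_{j\in s}(D_{\{j\}}+u_s\iota_j)+O(T).
\]
Since $\kappa_j\ge D_{\{j\}}+(1-u)\iota_j$ and $x_s=O(T)$, we get $(1-u-u_s)\sum_{j\in s}\iota_j=O(T)$. Finally, $1-u-u_s\ge u-u_s$.
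\end{proof}

\section{Densities with bounded deficit}\label{sec:bounded}

In this section and the next we work along a sequence as in Section~\ref{sec:main}, discarding finitely many terms when convenient. In particular $u_s$ and $u-u_s$ stay bounded away from $0$. Implied constants, and the positive constants $c,C$, do not depend on the term of the sequence.

For $v>0$ let $J_{v,t}\psi(x)=v^{-1/t}\psi(v^{-1/n}x)$. This is an isometry of $L^t$, and the Fourier transform of $J_{v,t}\psi$ is $J_{1/v,t'}\wh\psi$. Call $\psi$ a \emph{$K$-block} if $|\psi|\le K$ and $\{\psi\ne0\}$ has measure at most $K$.

\begin{lem}\label{lem:scales}
Fix $N$ and $K$. Uniformly over $K$-blocks $\psi_1,\dots,\psi_N$ and positive numbers $v_1,\dots,v_N$,
\[
\Big\|\sum_aJ_{v_a,t}\psi_a\Big\|_t-\Big\|\sum_aJ_{v_a,2}\psi_a\Big\|_2\to0\qquad\text{as }t\to2 .
\]
\end{lem}

\begin{proof}
It suffices to consider sequences along which every ratio $v_b/v_a$ converges in $[0,\infty]$. Group the indices into classes within which the ratios stay bounded. If $v_b/v_a\to0$, set the $a$th summand to zero wherever the $b$th is nonzero. This changes it in $L^t$ by at most $K(Kv_b/v_a)^{1/t}=o(1)$, and likewise for the exponent $2$. Different classes now live on disjoint sets, so it is enough to treat one class. After a dilation, its $v_a$ are bounded above and below. The two sums are then bounded, vanish off a set of bounded measure, and differ uniformly by $o(1)$. The claim follows.
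\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Dilate so that $\|F\|_r=1$. Since $C_r\to1$, we must show that $\|\wh F\|_{r'}\to1$. Let $X$ have the law $Q^0$, so that $g=F^w$. For $\mathcal A\subset(\R^n)^M$, let $F^{\mathcal A}$ be the density of the image of $\one_{\mathcal A}\prod_jf_j$ under summation. As $0\le F^{\mathcal A}\le F$,
\begin{equation}\label{event}
\|F^{\mathcal A}\|_r^r\le\int F^{\mathcal A}F^w=Q^0(\mathcal A).
\end{equation}

\emph{Step 1: only boundedly many scales matter.}
Let $k_j=\log g_{\{j\}}(X_j)$, $k_t=\sum_{j\in t}k_j$ and $k=k_{[M]}$. For random variables, write $A\approx B$ if $\E|A-B|=O(1)$. We apply the elementary bound $\int|\log\frac{d\mu}{d\nu}|\,d\mu\le D(\mu\|\nu)+2$ three times.

First, compare the law of $X_t$ with the product of its marginals. The relative entropy is at most $\sum_jI(X_j;X_\bj)=O(1)$, by Lemma~\ref{lem:dep}. So $\log g_t(S_t)\approx k_t$ for every $t$.

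Second, for $s\in\G$ compare the law of $(X_{s^c},S)$ with the product of its two marginals. The ratio of densities is $F_s(S_s)/[F(S)g_{s^c}(S_{s^c})]$, and the relative entropy is $H-h(S_s)+I(S_s;X_{s^c})$. This is $O(1)$, by Lemma~\ref{lem:dep} and because the equality in \eqref{xs} gives $H-h(S_s)\le x_s/u_s$. Since $1+1/w=1/u$, we obtain
\begin{equation}\label{levels}
\log F(S)\approx k/w,\qquad \log F_s(S_s)\approx k/u-k_s .
\end{equation}

Third, $D(S_s\|\pi_s)=O(1)$ by \eqref{key2}, so
\[
\log g_s(S_s)-(p_s-1)\log F_s(S_s)\approx-p_s\log\|F_s\|_{p_s}.
\]
With \eqref{levels}, this becomes $k_s-\theta_sk\approx-\log\|F_s\|_{p_s}$.

For $j\in s$, the coefficient of $k_j$ in the last relation is $1-\theta_s\ge c$. Hence $k_j\approx\zeta_j$ for some function $\zeta_j$ of $X_\bj$. An integer-valued variable with bounded first absolute moment has bounded discrete entropy. So $\lfloor k_j\rfloor$ has bounded entropy given $X_\bj$, and by Lemma~\ref{lem:dep} it has bounded entropy. By Markov's inequality, for each fixed $\tau\in(0,1)$ the vector $(\lfloor k_j\rfloor)_j$ lies, with probability at least $1-\tau$, in a set $\mathcal M\subset\mathbb Z^M$ of at most $N=N(\tau)$ points.

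For $m\in\mathcal M$, let $f_j^m$ be the restriction of $f_j$ to $\{\lfloor\log g_{\{j\}}\rfloor=m_j\}$, and let $F_t^m$ and $F^m$ be the corresponding convolutions. By \eqref{event}, $\|F-\sum_{m\in\mathcal M}F^m\|_r\le\sqrt\tau$. Also $\int f_j^m\le e^{-m_j}$, since $\int f_jg_{\{j\}}=1$.

\emph{Step 2: a single scale.}
Fix $m$, put $v_m=\exp(-r'\sum_jm_j)$, and within this step replace $f_j(x)$ by $e^{m_j}v_mf_j(v_m^{1/n}x)$. This replaces $F$ by $J_{v_m,r}^{-1}F$, so \eqref{event} still bounds norms by probabilities. Now $\int f_j^m\le1$. By \eqref{levels}, the expectations of $|\log F(S)|$ and $|\log F_s(S_s)|$ over the event $(\lfloor k_j\rfloor)_j=m$ are $O(1)$.

For a large fixed $L$, put
\[
\psi_m=F^m\one_{\{|\log F|\le L\}},\qquad \Phi_s=\big(F_s^m\one_{\{F_s\le e^L\}}\big)\star F^m_{s^c}.
\]
By \eqref{event} and Markov's inequality, $\|F^m-\psi_m\|_r^r$ and $\|F^m-\Phi_s\|_r^r$ are at most $C/L$, with $C$ independent of $L$ and $m$. Both $\psi_m$ and $\Phi_s$ take values in $[0,e^L]$. So $\|\psi_m-\Phi_s\|_2^2\le C/L$ as soon as $(2-r)L\le1$. Note that $\psi_m$ is an $e^{2L}$-block.

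Let $\Gamma=\{\xi:\min_j|\wh{f_j^m}(\xi)|\ge e^{-L}\}$ and $\omega_m=\wh\psi_m\one_\Gamma$. We have $\|\wh{F^m}\|_{r'}\le1$, $r'\le3$ and $|\wh\psi_m|\le1$, so $\omega_m$ is an $e^{3ML}$-block. On the set where $|\wh{f_j^m}|<e^{-L}$, choose $s\not\ni j$. The $L^2$ norm of $\wh\Phi_s$ over this set is at most $e^{-L}\|F_s^m\one_{\{F_s\le e^L\}}\|_2\le e^{-L/2}$. Therefore
\[
\|\wh\psi_m-\omega_m\|_{r'}^{r'}\le\|\wh\psi_m-\omega_m\|_2^2\le C/L .
\]

\emph{Step 3: summation.}
Return to the original scale, and consider the six numbers
\begin{gather*}
\|F\|_r,\quad \Big\|\sum_mJ_{v_m,r}\psi_m\Big\|_r,\quad \Big\|\sum_mJ_{v_m,2}\psi_m\Big\|_2,\\
\Big\|\sum_mJ_{1/v_m,2}\,\omega_m\Big\|_2,\quad \Big\|\sum_mJ_{1/v_m,r'}\,\omega_m\Big\|_{r'},\quad \|\wh F\|_{r'} .
\end{gather*}
Consecutive numbers differ by at most $\sqrt\tau+CNL^{-1/3}+o(1)$. For the first pair this follows from Steps 1 and 2, and for the second and fourth from Lemma~\ref{lem:scales}. The third uses Plancherel's theorem, and the fifth the Hausdorff--Young inequality. Let $r\to2$, then $L\to\infty$, then $\tau\to0$.
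\end{proof}

\section{Densities with small deficit}\label{sec:small}

Let $\eps\to0$ as in Proposition~\ref{prop:small}, and put $R=\log(1/\eps)$. A quantity is \emph{negligible} if it is $O(\eps^{1+c})$ for some $c>0$. Powers of $R$ do not affect negligibility, and $e^{-cR^2}$ is smaller than every power of $\eps$. Let $\gamma$ and $\gamma_s$ be the Gaussian densities with
\[
\wh\gamma(\xi)=e^{-\pi u|\xi|^2},\qquad \wh\gamma_s=\wh\gamma^{\,\theta_s}.
\]
When $s$ is understood we write $p$ for $p_s$.

The first lemma is a form of \cite[Theorem~1.3]{Chr}. We include the short proof.

\begin{lem}\label{lem:split}
Let $G$ be a translate of $b\gamma_s$ with $b\asymp1$. Suppose that $\delta_p(F_s)=O(\eps^2)$ and $\|F_s-G\|_p=O(\eps)$. Then $F_s=G+e_s+e_s'$, where
\[
|e_s|\le G,\qquad \int e_s^2G^{p-2}=O(\eps^2),\qquad \|e_s'\|_p^p=O(\eps^2).
\]
\end{lem}

\begin{proof}
Let $\phi=F_s-G$, $e_s=\phi\one_{\{|\phi|\le G\}}$ and $e_s'=\phi-e_s$. Put $W=\int e_s^2G^{p-2}+\|e_s'\|_p^p$, so that $W\le\|\phi\|_p^p=o(1)$. Let $\ell=\int G^{p-1}\phi/\int G^p=O(\eps)$. We have $(1+t)^p\ge1+pt+c\min\{t^2,|t|^p\}$ for $t\ge-1$. This inequality, and Taylor's formula together with $p'>2$ and $\|\wh\phi\|_{p'}=O(\eps)$, give respectively
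\[
\frac{\|F_s\|_p^p}{\|G\|_p^p}\ge1+p\ell+cW,\qquad
\frac{\|\wh F_s\|_{p'}^{p'}}{\|\wh G\|_{p'}^{p'}}\le1+p'\ell+O(\eps^2).
\]
The same $\ell$ occurs in both, because $G$ minimizes $\delta_p$. Taking logarithms, $\delta_p(F_s)\ge cW-O(\eps^2)$.
\end{proof}

The second lemma says that $F$ can have high peaks only if the $F_s$ do.

\begin{lem}\label{lem:peaks}
Let the $f_j$ be tame functions with $\int f_j\le2$, $\|F\|_r\asymp1$ and $\|F_s\|_{p_s}\asymp1$. Suppose that $\int_{\{F_s>K\}}F_s^{p_s}=O(\eps^2)$ for all $s\in\G$, where $K\ge1$ is a constant. Then
$\int_{\{F>R\}}F^r=O(\eps^{2+c})$.
\end{lem}

\begin{proof}
Inequality \eqref{key2} is unaffected by the normalization of the $f_j$, and here $T=O(1)$. Let $E=\{F>R\}$, $B_s=\{F_s>K\}$ and $Q^0(S\in E)=e^{-\tau}$. We must show that $\tau\ge(2+c)R$, so we may assume that $\tau\le4R$.

The function $(F_s\one_{B_s^c})\star F_{s^c}$ is bounded by a constant, and $(F_s\one_{B_s})\star F_{s^c}$ has integral $O(\eps^2)$. Integrating them against $F^w$ over $E$ and $E^c$ respectively,
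\[
Q^0(S\in E,\,S_s\notin B_s)\le Ce^{-\tau}/R,\qquad Q^0(S\notin E,\,S_s\in B_s)\le CR\eps^2 .
\]
Take $\chi=\one_E+\eps^5$ in Section~\ref{sec:entropy}. Then $\rho_0\le\tau+1$, and
\[
Q(S_s\in B_s)\ge1-\frac CR,\quad Q^0(S_s\in B_s)\le CRe^{-\min\{\tau,2R\}},\quad \pi_s(B_s)\le Ce^{-2R}.
\]
Now use $D(\mu\|\nu)\ge\mu(B)\log(1/\nu(B))-\log2$. It gives $D(S_s\|\pi_s)\ge2R-O(1)$. Choosing $s\not\ni j$, it also gives $D(Q_\bj\|Q_\bj^0)\ge\min\{\tau,2R\}-O(\log R)$, so that $\rho_j\le(\tau-2R)_++O(\log R)$. Thus \eqref{key2} implies
\[
\frac{2\sigma}{2-\eta}\,R\le\frac\sigma r\,\tau+M(\tau-2R)_++O(\log R).
\]
Since $r\to2$, this forces $\tau\ge(2+c)R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
We show that, after normalization, $F=\gamma+e+e'$. Here $e$ has size $O(\eps)$ and Gaussian decay in both space and frequency, while $\|e'\|_r$ is negligible.

\emph{Step 1: the approximating Gaussians.}
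By \eqref{split}, $\delta_p(F_s)=O(\eps^2)$. Theorem~\ref{thm:christ} gives Gaussians $G_s$ with $\|F_s-G_s\|_p\le C\eps\|F_s\|_p$. Replacing $G_s$ by $|G_s|$, we may take them positive. The inequality between arithmetic and geometric means gives, for $s,t\in\G$,
\[
c\int(\sqrt{\nu_s}-\sqrt{\nu_t})^2\le1-\int\prod_{s'\in\G}\nu_{s'}^{\beta_{s'}\theta_{s'}}=O(\eps^2).
\]
The map $\phi\mapsto|\phi|^{p'/2}$ is Lipschitz from the unit ball of $L^{p'}$ to $L^2$. Hence the centred Gaussian densities proportional to $|\wh G_s|^{p_s'}$ are within Hellinger distance $O(\eps)$ of each other, and their covariances agree up to factors $1+O(\eps)$. After a linear change of variables, and a relative change of $O(\eps)$ in each $G_s$, we may assume that $G_s=b_s\gamma_s(\cdot-z_s)$.

For $z\in\mathbb Z^n$ let $a_j(z)=\int_{z+[0,1)^n}f_j$, and let $a_t$ be the discrete convolution of the $a_j$, $j\in t$. Translate each $f_j$ and multiply it by a constant so that $\max a_j=a_j(0)=1$. For $t\subset s\in\G$ we then have
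\begin{equation}\label{cubes}
a_t(z)\le a_s(z)\le\int_{z+[0,M]^n}F_s .
\end{equation}
So $\|a_s\|_p\le Cb_s$. Also $\|a_s\|_\infty\ge cb_s$, because $F_s$ has mass at least $cb_s$ in the unit ball about $z_s$. For nonnegative sequences,
\[
\|a_t\|_p\|a_{s\setminus t}\|_p\le\|a_s\|_p,\qquad \|a_s\|_\infty\le\|a_t\|_2\|a_{s\setminus t}\|_p .
\]
Therefore $\|a_t\|_p\le C\|a_t\|_2\le C\|a_t\|_p^{p/2}\|a_t\|_\infty^{1-p/2}$. As $p\le2-\eta$, this gives $\|a_t\|_p\le C\|a_t\|_\infty$. Since $\|a_{t\cup j}\|_\infty\le\|a_t\|_p\|a_j\|_p$, induction on $t$ shows that $\|a_s\|_\infty\le C$. Together with $a_s(0)\ge1$ and \eqref{cubes}, this yields $b_s\asymp1$ and $z_s=O(1)$.

Lemma~\ref{lem:split} now applies, and gives $F_s\le2G_s+|e_s'|$. By \eqref{cubes}, for $t\subset s$,
\begin{equation}\label{tails}
a_t(z)\le Ce^{-c|z|^2}+a'(z),\qquad\text{where }\|a'\|_p=O(\eps^{2/p}).
\end{equation}

\emph{Step 2: truncation.}
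Let $f_j^0=f_j\one_{\{|x|\le R\}}$, with convolutions $F_t^0$ and $F^0$. By \eqref{tails},
\[
1\le\int f_j^0\le\int(1+|x|)f_j^0\le C .
\]
For $j\in s$, let $\phi=(f_j-f_j^0)\star F_{s\setminus j}$. As $0\le\phi\le2G_s+|e_s'|$, we have $\phi^p\le C\phi G_s^{p-1}+C|e_s'|^p$. The integral of $\phi G_s^{p-1}$ over $|x|>R/2$ is $O(e^{-cR^2})$, by H\"older's inequality. By the Cauchy--Schwarz inequality and \eqref{tails},
\[
\int_{|x|\le R/2}\phi\le CR^n\|a_j\one_{\{|z|>R/3\}}\|_2\,\|a_{s\setminus j}\one_{\{|z|>R/3\}}\|_2\le CR^n\eps^{4/p}=O(\eps^2).
\]
So $\|\phi\|_p^p=O(\eps^2)$. Apply Theorem~\ref{thm:all} with $f_j-f_j^0$ in place of $f_j$, and sum over $j$. We obtain
\begin{equation}\label{trunc}
\|F_s-F_s^0\|_p^p=O(\eps^2),\qquad \|F-F^0\|_r=O(\eps^{2/(2-\eta)}).
\end{equation}

By bounded translations and bounded factors, normalize the $f_j$ once more, so that each $f_j^0$ is a probability density with mean zero. All $F_t^0$ vanish for $|x|>2MR$. By \eqref{trunc}, $F_s^0=G_s+e_s+e_s''$ with $\|e_s''\|_p^p=O(\eps^2)$, and $|e_s''|\le2G_s$ for $|x|>2MR$. Hence $\int(1+|x|)|e_s''|$ is negligible. Also $\int(1+|x|)|e_s|=O(\eps)$, by the Cauchy--Schwarz inequality. Comparing masses and means gives $b_s=1+O(\eps)$ and $z_s=O(\eps)$.

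We may therefore apply Lemma~\ref{lem:split} afresh with $G=\gamma_s$. From now on $e_s,e_s',e_s''$ refer to this choice. Thus
\begin{equation}\label{decomp}
F_s^0=\gamma_s+e_s+e_s'',\qquad \|e_s\|_1+\|e_s\|_2=O(\eps),\qquad \|e_s''\|_p^p=O(\eps^2),
\end{equation}
and $\|e_s''\|_1$ is negligible. Moreover $\int_{\{F_s>K\}}F_s^p=O(\eps^2)$ for a large constant $K$.

\emph{Step 3: linearization.}
Define the real function $e$ by $\wh e=\sum_s\beta_s\wh e_s\,\wh\gamma^{\,1-\theta_s}$. From \eqref{decomp}, and from $\int e_s^2\gamma_s^{p-2}=O(\eps^2)$ with the Cauchy--Schwarz inequality,
\begin{equation}\label{decay}
|\wh e(\xi)|\le C\eps\exp(-c|\xi|^2),\qquad |e(x)|\le C\eps\exp(-c|x|^2).
\end{equation}
We claim that
\begin{equation}\label{sup}
\|\wh{F^0}-\wh\gamma-\wh e\|_\infty\quad\text{is negligible.}
\end{equation}
Choose a constant $b>0$ with $(1+b)\theta\le1-b$, and let $\Omega$ be the ball $\{\wh\gamma\ge\eps^{1+b}\}$. On $\Omega$ we have $t_s:=\wh{F_s^0}/\wh\gamma_s-1=O(\eps/\wh\gamma_s)=O(\eps^b)$. So no $\wh{f_j^0}$ vanishes on $\Omega$, and each has a continuous logarithm there that vanishes at $0$. Adding these logarithms gives, with principal branches,
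\[
\wh{F^0}=\wh\gamma\prod_s(1+t_s)^{\beta_s}=\wh\gamma+\sum_s\beta_s\wh\gamma\,t_s+O(\eps^{1+b})\qquad\text{on }\Omega .
\]
Since $\wh\gamma t_s=(\wh e_s+\wh{e_s''})\wh\gamma^{\,1-\theta_s}$, this proves the claim on $\Omega$. Off $\Omega$ we have $|\wh{F_s^0}|\le C\eps^{(1+b)\theta_s}$, so $|\wh{F^0}|=\prod_s|\wh{F_s^0}|^{\beta_s}\le C\eps^{1+b}$. Both $\wh\gamma$ and $\wh e$ are negligible there as well.

\emph{Step 4: high frequencies.}
Since $\wh\Delta\le1$, we have $\|F\|_r\ge\|\wh F\|_{r'}\ge c$, while $\|F\|_r\le C$ by Theorem~\ref{thm:all}. Choose tame functions of mass at most $2$ between $f_j^0$ and $f_j$, by adding to $f_j^0$ a small multiple of $f_j-f_j^0$. By \eqref{trunc}, Lemma~\ref{lem:peaks} applies to them. Hence, for some constant $c_0>0$,
\begin{equation}\label{nopeak}
\int_{\{F^0>R\}}(F^0)^r=O(\eps^{2+c_0}).
\end{equation}
Put $\psi=F^0\one_{\{F^0\le R\}}$. Then $F^0-\psi$ is negligible in $L^1$ and in $L^r$.

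Let $\lambda=\eps^{-c_1}$, where $0<c_1<\min\{c_0,1/M\}$, and put $L_s=\min\{F_s^0,\lambda\}$ and $\Phi_s=L_s\star F^0_{s^c}$. Then $0\le\Phi_s\le\min\{F^0,\lambda\}$, and $\|F^0-\Phi_s\|_1=\|F_s^0-L_s\|_1\le C\lambda^{1-p}\eps^2$. Treating $\{F^0\le R\}$ and $\{F^0>R\}$ separately, and using \eqref{nopeak},
\[
\|\psi-\Phi_s\|_2^2\le CR\lambda^{1-p}\eps^2+C\lambda^{2-r}\eps^{2+c_0}.
\]
So $\|\psi-\Phi_s\|_2$ is negligible. Also $|L_s-\gamma_s-e_s|\le\min\{|e_s''|,\lambda\}$, whence $\|L_s-\gamma_s\|_2\le C\lambda^{1/2}\eps$.

If $|\xi|>R$, then $\xi\notin\Omega$, so $|\wh{f_j^0}(\xi)|\le C\eps^{1/M}$ for some $j$. On the part of $\{|\xi|>R\}$ where this holds for a given $j$, choose $s\not\ni j$. The $L^2$ norm of $\wh\Phi_s$ there is at most $Ce^{-cR^2}+C\eps^{1/M}\lambda^{1/2}\eps$, which is negligible. Thus $\wh\psi$ is negligible in $L^2(\{|\xi|>R\})$, as are $\wh\gamma$ and $\wh e$. On $\{|\xi|\le R\}$ we use \eqref{sup}. By Plancherel's theorem, $\|\psi-\gamma-e\|_2$ is negligible.

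As $\psi$ vanishes for $|x|>2MR$, H\"older's inequality and \eqref{decay} show that $\|\psi-\gamma-e\|_r$ is negligible too. With \eqref{trunc} we conclude that $F=\gamma+e+e'$, where $\|e'\|_r$ is negligible.

\emph{Step 5: the expansion.}
Write $q=r'$, and put
\[
\ell=\frac{\int\gamma^{r-1}(e+e')}{\int\gamma^r}=\frac{\operatorname{Re}\int\wh\gamma^{\,q-1}(\wh e+\wh{e'})}{\int\wh\gamma^{\,q}},\qquad
v=\frac{\|e\|_2^2}{\|\gamma\|_2^2}=\frac{\|\wh e\|_2^2}{\|\wh\gamma\|_2^2}.
\]
The two expressions for $\ell$ agree because the Fourier transform of $\gamma^{r-1}$ is a multiple of $\wh\gamma^{\,q-1}$. We have $\ell=O(\eps)$ and $v=O(\eps^2)$.

The derivative of $|t|^r$ is H\"older continuous of order $r-1$, so
\[
\int F^r\le\int|\gamma+e|^r+r\int\gamma^{r-1}e'+C\big(\|e\|_r^{r-1}\|e'\|_r+\|e'\|_r^r\big).
\]
The last term is $O(\eps^{r+c})=o(\eps^2)$. By concavity of $x^{r/2}$ we have $|1+t|^r\le1+rt+\frac r2t^2$. By \eqref{decay} and dominated convergence, $\int\gamma^{r-2}e^2=\|e\|_2^2+o(\eps^2)$. Hence
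\[
\|F\|_r^r/\|\gamma\|_r^r\le1+r\ell+v+o(\eps^2).
\]
By convexity of $x^{q/2}$ we have $|1+z|^q\ge1+q\operatorname{Re}z+|z|^2$. The Hausdorff--Young and H\"older inequalities show that $\wh{e'}$ is negligible in $L^2(\{|\xi|\le R\})$. With \eqref{decay}, this gives $\int\wh\gamma^{\,q-2}|\wh e+\wh{e'}|^2\ge\|\wh e\|_2^2-o(\eps^2)$. Hence
\[
\|\wh F\|_q^q/\|\wh\gamma\|_q^q\ge1+q\ell+v-o(\eps^2).
\]
Taking logarithms, and recalling that $\delta_r(\gamma)=0$ and $r,q\to2$, we find
\[
0\le\delta_r(F)\le\Big(\frac1r-\frac1q\Big)v+\frac{q-r}2\,\ell^2+o(\eps^2)=o(\eps^2).\qedhere
\]
\end{proof}

\section{Remarks on the scope of Theorem~\ref{thm:main}}\label{sec:remarks}

The simplest example has $M=3$, with $\G$ the three pairs and equal exponents given by $p'=\frac32r'$. The inequality
\begin{equation}\label{triangle}
\|f_1\star f_2\star f_3\|_r\le\big(C_p^{3/2}/C_r\big)^n\big(\|f_1\star f_2\|_p\|f_2\star f_3\|_p\|f_3\star f_1\|_p\big)^{1/2}
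\end{equation}
was proved in \cite{BMW} for $2\le r\le4$. It now holds for $r_0(n)<r\le4$ with some $r_0(n)<2$. Three Gaussians with a common covariance give equality, so the constant is best possible. More generally, the constant in Theorem~\ref{thm:main} is attained whenever $1/p_s'=\sum_{j\in s}a_j$ for some positive numbers $a_j$. In the range of that theorem, \eqref{split}, \eqref{stab} and Theorem~\ref{thm:christ} also give the stability estimate
\[
\Delta\ge c(n,\beta,\eta)\sum_{s\in\G}\inf_G\frac{\|F_s-G\|_{p_s}^2}{\|F_s\|_{p_s}^2}.
\]

The argument of \cite{BMW} applies equally to complex-valued functions, but no argument below $r=2$ can. Take $n=1$ and $\wh f=\sum_{k=0}^{N-1}\pm\one_{[k/N,(k+1)/N)}$. Then $f\star f$ does not depend on $N$ or on the signs, and $f\star f\star f=f$. By Khintchine's inequality, some choice of signs gives $\|f\|_r\ge cN^{1/r-1/2}$. So for each $r<2$, \eqref{triangle} fails for complex-valued functions, whatever the constant.

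Theorem~\ref{thm:main} does not settle Conjecture~\ref{conj} for all $r<2$. The proof gives no numerical value for $r_0$, and does not show that $r_0$ can be chosen independently of $n$. For $1<p_s<r\le r_0$ we obtain only the weaker bound of Theorem~\ref{thm:all}.

\end{document}
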